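# A short proof of the convergence rates for learning linear parameter-to-observable maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate models in science and engineering often have to predict a single observable from an input function. For linear maps of this kind, Huang, Nelsen, and Trautner proved high-probability convergence rates for a Gaussian posterior mean, allowing both covariate shift and a misspecified prior. This paper gives a short and elementary proof of their theorem. One weighted operator norm of the empirical covariance error controls both the bias and the variance. That norm is estimated directly with finite nets and Minkowski's inequality, so no concentration inequality for vectors or operators is imported. The argument also removes a hypothesis, lowers the failure probability, and gives a bound that holds for all targets at once.

## 1. Introduction

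Operator learning builds data-driven approximations of maps whose inputs are functions. When only a scalar quantity of interest (QoI) is needed, the object to be learned is a parameter-to-observable (PtO) map. *End-to-end learning* estimates this map from scalar responses. *Full-field learning* estimates an underlying operator from function-valued responses and then applies the QoI.

Huang, Nelsen, and Trautner [7] compared the two strategies for linear maps. Their central result is a convergence rate for end-to-end learning with a Gaussian prior [7, Theorem A.1], stated for an optimized prior in [7, Theorem 4.8]. The difficult part is the bias. The truth need not belong to the reproducing kernel Hilbert space (RKHS) of the prior. In that case the regularization error is infinite in the norm that is normally used to compare the empirical and population covariances.

The present paper compares the covariances in a weaker norm, whose weights are constant beyond a cutoff index. The regularization error is small in this norm, and the empirical covariance still concentrates. A single event then controls the entire test error.

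### 1.1. Contributions

- **(C1)** We prove [7, Theorem A.1], and hence [7, Theorem 4.8], from three short lemmas, each proved in full.
- **(C2)** The same proof gives more. The restriction $\alpha+s>1$ on the smoothness exponents is dropped, the failure probability is smaller, and the good event does not depend on the truth.
- **(C3)** We add a direct proof of the full-field rate [7, Theorem 4.9], so that the comparison of the two strategies is also self-contained.

### 1.2. Related work

The only earlier proof of the end-to-end theorem that we know is the original one [7, Appendix C.2]; see also the thesis [13]. It consists of twelve lemmas and propositions, supported by further technical lemmas. It imports a covariance concentration bound from [8] and expands the bias into a random series. A Banach space inequality from [14] shows that each summand is subexponential, and results on dependent series from [3] then control the sum on a second event. The proof below needs none of these steps.

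Several of our ingredients are standard. Expanding the estimator around its population counterpart, as in Lemma A.2, is common in learning theory [2, 4, 6]. It appears in coordinates in [7], and our variance bound is the one found there. Splitting series at a critical index is routine in Bayesian inverse problems [9].

The statement of Lemma A.3 is a special case of a theorem of Koltchinskii and Lounici [10, Theorem 9]. That theorem was proved by generic chaining, and later by a variational method [18]. We instead combine the textbook net argument [17, Section 4.4] with a partition into blocks of equal size, a device familiar from compressed sensing [1]. What this paper adds is the choice of weight and the resulting short route to the theorem.

Other works address neighboring questions. Mourtada and Rosasco [12] give an elementary analysis of ridge regression, in expectation and for bounded covariates. Gupta, Sivananthan, and Sriperumbudur [5] obtain misspecified rates for functional linear regression at a fixed confidence level. General spectra are treated by separating leading and trailing eigendirections in [11, 16], and under covariate shift in [15]. The bounds in [11] also trade covariance accuracy against failure probability, as our cutoff does.

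### 1.3. Notation

Let $H$ be a real Hilbert space with orthonormal basis $\{\varphi_j\}_{j\in\mathbb N}$, and write $h_j=\langle h,\varphi_j\rangle$. The operator $\varphi_j\mapsto a_j\varphi_j$ is $\operatorname{diag}(a_j)$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The space $\mathcal H^s$ consists of the sequences with $\|h\|_{\mathcal H^s}^2=\sum_j j^{2s}h_j^2<\infty$. We write $a\wedge b=\min(a,b)$.

The relation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. In the results and proofs, $C$ depends only on the noise level and on the exponents and constants in the hypotheses. For a random variable $X$, let $\|X\|_{L^K}=(\mathbb E|X|^K)^{1/K}$. Markov's inequality gives
$$
\mathbb P\bigl\{|X|>e\|X\|_{L^K}\bigr\}\le e^{-K}. \tag{1.1}
$$

### 1.4. Outline

Section 2 sets up the two learning problems and states the results, and Section 3 concludes. The proofs are in Appendix A. Appendices A.1 and A.2 contain the whole end-to-end argument (Contributions (C1) and (C2)). Appendices A.3 and A.4 cover Contribution (C3).

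## 2. Statistical theory for linear parameter-to-observable maps

The setting is that of [7, Section 4]. The training inputs $U=\{u_n\}_{n=1}^N$ are independent draws from a centered distribution $\nu$ on $H$ with covariance $\Sigma$. Test inputs come from a centered distribution $\nu'$ with covariance $\Sigma'$. Define
$$
\widehat\Sigma=\frac1N\sum_{n=1}^N u_n\otimes u_n\quad\text{and}\quad \Delta=\widehat\Sigma-\Sigma .
$$

### 2.1. End-to-end learning

#### 2.1.1. Setup and estimator

The responses $Y=\{y_n\}_{n=1}^N$ are $y_n=\langle f^\dagger,u_n\rangle+\gamma\xi_n$. Here $f^\dagger\in H$, $\gamma>0$, and the $\xi_n$ are i.i.d. standard normal and independent of $U$. Let $\mu=\gamma^2/N$. Under the prior $\mathcal N(0,\Lambda)$, the posterior mean is
$$
\bar f^{(N)}=\widehat G\Bigl(\frac1N\sum_{n=1}^N y_nu_n\Bigr),\quad\text{where}\quad
\widehat G=\Lambda^{1/2}\bigl(\Lambda^{1/2}\widehat\Sigma\Lambda^{1/2}+\mu I\bigr)^{-1}\Lambda^{1/2}. \tag{2.1}
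$$
Its test error, averaged over the noise, is
$$
\mathscr R_N(f^\dagger)=\mathbb E^{Y|U}\,\mathbb E^{u'\sim\nu'}\bigl|\langle f^\dagger-\bar f^{(N)},u'\rangle\bigr|^2
=\mathbb E^{Y|U}\bigl\|(\Sigma')^{1/2}(f^\dagger-\bar f^{(N)})\bigr\|^2 .
$$
The last expression also covers bounded $\Sigma'$ that are not trace-class, for which $\nu'$ lives on a space larger than $H$.

#### 2.1.2. Assumptions

**Assumption 2.1** (data). The following hold.

- **(A1)** For some $\alpha>1/2$ and $\alpha'\ge0$, we have $\Sigma=\operatorname{diag}(\sigma_j)$ and $\Sigma'=\operatorname{diag}(\sigma_j')$ with $\sigma_j\simeq j^{-2\alpha}$ and $\sigma_j'\lesssim j^{-2\alpha'}$.
- **(A2)** For some $m>0$, a draw $u\sim\nu$ satisfies $\|\langle u,h\rangle\|_{L^\ell}\le m\sqrt\ell\,\|\Sigma^{1/2}h\|$ for all $h\in H$ and $\ell\ge1$.

**Assumption 2.2** (prior). For some $p>1/2$, we have $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j\simeq j^{-2p}$.

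**Remark 2.3** (relation to the original hypotheses). The decay conditions in [7] are stated as $j\to\infty$. This changes only constants, because $\sigma_j$ and $\lambda_j$ are positive. The $\sigma_j$ are positive because they are assumed there to be nonincreasing. Positivity of the prior variances is implicit in [7], whose proof divides by them. It is also necessary, since $\lambda_j=0$ forces $\mathscr R_N(\varphi_j)\ge\sigma_j'$ for every $N$.

In place of (A2), it is assumed in [7] that $u=\sum_j\sqrt{\sigma_j}z_j\varphi_j$ with independent centered $z_j$ and $\sup_j\|z_j\|_{\psi_2}<\infty$. Here $\|X\|_{\psi_2}=\sup_{\ell\ge1}\ell^{-1/2}\|X\|_{L^\ell}$. This implies (A2). Indeed, finite sums of independent centered real random variables satisfy $\|\sum_jX_j\|_{\psi_2}^2\le C\sum_j\|X_j\|_{\psi_2}^2$ with an absolute constant $C$ [17, Propositions 2.5.2 and 2.6.1]. Take $X_j=\sqrt{\sigma_j}h_jz_j$ and apply Fatou's lemma.

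### 2.2. Full-field learning

Now the PtO map is $q^\dagger\circ L^\dagger$. The linear QoI $q^\dagger$ is known and has coefficients $q_j^\dagger=q^\dagger(\varphi_j)$. The operator $L^\dagger=\operatorname{diag}(l_j^\dagger)$ is unknown. The responses are $y_{jn}=l_j^\dagger\langle u_n,\varphi_j\rangle+\eta_{jn}$, where the $\eta_{jn}$ are i.i.d. standard normal and independent of $U$.

Let $\widehat\sigma_j=\langle\varphi_j,\widehat\Sigma\varphi_j\rangle$. Under independent priors $\mathcal N(0,\tau_j)$ on the eigenvalues, the posterior variances and means are
$$
d_j=(\tau_j^{-1}+N\widehat\sigma_j)^{-1}\quad\text{and}\quad \bar l_j=d_j\sum_{n=1}^Ny_{jn}\langle u_n,\varphi_j\rangle . \tag{2.2}
$$
Since $\Sigma'$ is diagonal, the estimator $q^\dagger\circ\operatorname{diag}(\bar l_j)$ has test error
$$
\mathscr R_N^{\mathrm{FF}}=\sum_j\sigma_j'\,|q_j^\dagger|^2\,\mathbb E\bigl[|l_j^\dagger-\bar l_j|^2\,\big|\,U\bigr].
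$$

**Assumption 2.4** (full-field learning). For some $\beta,r\in\mathbb R$ with $\min(\alpha,\alpha'+r+1/2)+\beta>0$, we have $l^\dagger\in\mathcal H^\beta$, $\tau_j\simeq j^{-2\beta-1}$, and $|q_j^\dagger|^2\lesssim j^{-2r-1}$.

### 2.3. Main results

**Theorem 2.5** (end-to-end learning). *Let Assumptions 2.1 and 2.2 hold, let $s\ge0$, and set*
$$
\theta=\min\Bigl(1,\frac{\alpha+s}{\alpha+p}\Bigr).
$$
*There exist $c\in(0,1/4)$ and $N_0\geq 1$ such that, for every $N\ge N_0$, with probability at least $1-\exp(-cN^\theta)$ over $U$,*
$$
\mathscr R_N(f^\dagger)\lesssim\bigl(1+\|f^\dagger\|_{\mathcal H^s}^2\bigr)\,\varepsilon_N^2\quad\text{for all}\quad f^\dagger\in\mathcal H^s. \tag{2.3}
$$
*Here*
$$
\varepsilon_N^2=\max\Bigl(N^{-\frac{\alpha'+s}{\alpha+p}},\,v_N\Bigr)\quad\text{and}\quad
v_N=\begin{cases}
N^{-\left(1-\frac{\alpha+1/2-\alpha'}{\alpha+p}\right)},&\text{if }\alpha'<\alpha+1/2,\\
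N^{-1}\log 2N,&\text{if }\alpha'=\alpha+1/2,\\
N^{-1},&\text{if }\alpha'>\alpha+1/2.
\end{cases}
$$
*If $\alpha'\le\alpha$, the assertion also holds with $\theta=1$.*

The rate $\varepsilon_N^2$ is exactly that of [7, Theorem A.1]. There, the bound is proved for each fixed $f^\dagger$, under the extra hypothesis $\alpha+s>1$, with failure probability
$$
2\exp\bigl(-cN^{\min(1,\frac{\alpha+s-1}{\alpha+p})}\bigr).
$$
Theorem 2.5 therefore contains that result. If $s>0$ and $p=s+1/2$, then $\varepsilon_N^2\simeq v_N$, and the first case reads $N^{-(2\alpha'+2s)/(1+2\alpha+2s)}$. This gives [7, Theorem 4.8].

The second theorem is [7, Theorem 4.9], which was deduced there from [3].

**Theorem 2.6** (full-field learning). *Let Assumptions 2.1 and 2.4 hold. There exists $c>0$ such that, for all sufficiently large $N$, with probability at least $1-e^{-cN}$ over $U$,*
$$
\mathscr R_N^{\mathrm{FF}}\lesssim\bigl(1+\|l^\dagger\|_{\mathcal H^\beta}^2\bigr)\times
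\begin{cases}
N^{-\frac{1+2\alpha'+2\beta+2r}{1+2\alpha+2\beta}},&\text{if }\alpha'+r<\alpha,\\
N^{-1}\log N,&\text{if }\alpha'+r=\alpha,\\
N^{-1},&\text{if }\alpha'+r>\alpha.
\end{cases} \tag{2.4}
$$

#### 2.3.1. Discussion

Replacing $\widehat\Sigma$ by $\Sigma$ in $\widehat G$ gives a diagonal operator $G$ and an associated regularization error $g$:
$$
G=\operatorname{diag}(G_j),\qquad G_j=\frac{\lambda_j}{\sigma_j\lambda_j+\mu},\qquad g=(I-G\Sigma)f^\dagger. \tag{2.5}
$$
Lemma A.2 reduces Theorem 2.5 to bounds on two random quantities, $\|G^{1/2}\Delta G^{1/2}\|$ and $\|G^{1/2}\Delta g\|$. One would like to bound the second by the first times $\|G^{-1/2}g\|$. However, this factor is infinite whenever $f^\dagger$ lies outside the RKHS $\mathcal H^p$.

We replace $G^{1/2}$ by the weight
$$
W=\operatorname{diag}\bigl((j\wedge K)^\alpha\bigr), \tag{2.6}
$$
where $K$ is an integer of order $N^\theta$. This weight dominates $G^{1/2}$ up to a constant, and $\|W^{-1}g\|$ is small for every $s\ge0$. Both random quantities are therefore controlled by $\|W\Delta W\|$. In the estimate of this norm, the same integer $K$ is the block size, the order of the moment, and the exponent in the failure probability $e^{-K}$.

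#### 2.3.2. Sample complexity comparison

The two theorems recover the comparison in [7, Subsection 4.3.2], without its hypothesis $\alpha+\beta+r>1/2$.

**Corollary 2.7** (sample complexity comparison). *Let Assumptions 2.1, 2.2, and 2.4 hold with $\nu'=\nu$, $\alpha'=\alpha$, and $p=\beta+r+1>1/2$. Let $f^\dagger=q^\dagger\circ L^\dagger$. For some $c>0$ and all sufficiently large $N$, with probability at least $1-2e^{-cN}$, the bound (2.4) holds together with*
$$
\mathscr R_N(f^\dagger)\lesssim\bigl(1+\|l^\dagger\|_{\mathcal H^\beta}^2\bigr)N^{-\left(1-\frac1{2+2\alpha+2\beta+2r}\right)} .
$$

As observed in [7], the full-field upper bound decays faster exactly when $r>-1/2$.

## 3. Conclusion

A misspecified prior needs no separate probabilistic treatment in this problem. Once the covariance error is measured with the weight (2.6), one elementary estimate controls the bias and the variance for all targets. Like the original proof, the argument assumes that the covariance operators share an eigenbasis. Whether the exponent $\theta$ can be improved when $\alpha'>\alpha$ is not addressed here.

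## Appendix A. Proofs for Section 2

### A.1. A scalar moment bound

The first lemma is the scalar Bernstein inequality in moment form. We include its usual proof.

**Lemma A.1** (moments). *Under (A2), for all $a,b\in H$ and all integers $2\le K\le N$,*
$$
\|\langle a,\Delta b\rangle\|_{L^K}\le 8em^2\,\|\Sigma^{1/2}a\|\,\|\Sigma^{1/2}b\|\,\sqrt{K/N}.
$$

*Proof.* By scaling, assume that $4m^2\|\Sigma^{1/2}a\|\|\Sigma^{1/2}b\|=1$. The variable $S=N\langle a,\Delta b\rangle$ is a sum of $N$ independent copies of the centered variable $Z=\langle u,a\rangle\langle u,b\rangle-\langle a,\Sigma b\rangle$. By the Cauchy–Schwarz inequality and (A2),
$$
\|Z\|_{L^\ell}\le2\|\langle u,a\rangle\|_{L^{2\ell}}\|\langle u,b\rangle\|_{L^{2\ell}}\le\ell .
$$
Let $t=\sqrt{K/N}/(2e)$, so that $et\le1/2$. Since $\ell^\ell\le e^\ell\ell!$,
$$
\mathbb E\,e^{\pm tZ}\le1+\sum_{\ell\ge2}(et)^\ell\le1+2e^2t^2\le e^{K/(2N)} .
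$$
Hence $\mathbb E\,e^{t|S|}\le2e^{K/2}\le e^K$. The inequality $x^K\le(K/e)^Ke^x$ for $x\ge0$ gives $\|tS\|_{L^K}\le K$. Equivalently, $\|S/N\|_{L^K}\le2e\sqrt{K/N}$. ∎

### A.2. Proofs for end-to-end learning

Assumptions 2.1 and 2.2 are in force, and $G$, $g$, and $W$ are as in (2.5) and (2.6).

#### A.2.1. Bounding the bias and the variance

**Lemma A.2** (bias–variance bound). *If $\|G^{1/2}\Delta G^{1/2}\|\le1/2$, then every $f^\dagger\in H$ satisfies*
$$
\mathscr R_N(f^\dagger)\le2\|(\Sigma')^{1/2}g\|^2+8\|\Sigma'G\|\,\|G^{1/2}\Delta g\|^2+2\mu\operatorname{tr}(\Sigma'G). \tag{A.1}
$$

*Proof.* Let $A=\Lambda^{1/2}\Sigma\Lambda^{1/2}+\mu I$ and $\widehat A=\Lambda^{1/2}\widehat\Sigma\Lambda^{1/2}+\mu I$. The diagonal operators satisfy $\Lambda=AG$, so
$$
\widehat A-A=\Lambda^{1/2}\Delta\Lambda^{1/2}=A^{1/2}(G^{1/2}\Delta G^{1/2})A^{1/2}\succeq-A/2 .
$$
Thus $\widehat A^{-1}\preceq2A^{-1}$. Also, $A^{-1}-\widehat A^{-1}=\widehat A^{-1}(\widehat A-A)A^{-1}$. Multiplying these two relations on the left and right by $\Lambda^{1/2}$ gives
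$$
\widehat G\preceq2G\quad\text{and}\quad G-\widehat G=\widehat G\Delta G .
$$
The identity yields
$$
\widehat G\Delta g=\widehat G\Delta f^\dagger-(G-\widehat G)\Sigma f^\dagger=\widehat G\widehat\Sigma f^\dagger-G\Sigma f^\dagger .
$$
By (2.1), it follows that
$$
f^\dagger-\bar f^{(N)}=g-\widehat G\Delta g-\frac\gamma N\sum_{n=1}^N\xi_n\widehat Gu_n .
$$
Given $U$, the first two terms are fixed. The last is centered with covariance
$$
\mu\widehat G\widehat\Sigma\widehat G=\mu\Lambda^{1/2}\widehat A^{-1}(\widehat A-\mu I)\widehat A^{-1}\Lambda^{1/2}\preceq\mu\widehat G\preceq2\mu G .
$$
Therefore
$$
\mathscr R_N(f^\dagger)\le2\|(\Sigma')^{1/2}g\|^2+2\|(\Sigma')^{1/2}\widehat G\Delta g\|^2+2\mu\operatorname{tr}(\Sigma'G).
$$
Finally, $\widehat G\preceq2G$ gives
$$
\|(\Sigma')^{1/2}\widehat G\Delta g\|^2\le\|(\Sigma')^{1/2}\widehat G(\Sigma')^{1/2}\|\,\|\widehat G^{1/2}\Delta g\|^2\le4\|\Sigma'G\|\,\|G^{1/2}\Delta g\|^2,
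$$
which proves (A.1). ∎

#### A.2.2. Bounding the covariance error

**Lemma A.3** (weighted covariance error). *For all integers $2\le K\le N$, with probability at least $1-e^{-K}$,*
$$
\|W\Delta W\|\lesssim\sqrt{K/N}.
$$

*Proof.* Write $T=W\Delta W$. For $k\in\mathbb N$, let $P_k$ be the orthogonal projection onto
$$
H_k=\operatorname{span}\{\varphi_j:(k-1)K<j\le kK\}.
$$
Indices in this block satisfy $(j\wedge K)/j\le2/k$. By (A1),
$$
\|\Sigma^{1/2}Wx\|\lesssim k^{-\alpha}\quad\text{for every unit vector }x\in H_k. \tag{A.2}
$$

Let $\mathcal M_k$ be a maximal $1/4$-separated subset of the unit sphere of $H_k$. Comparing volumes gives $|\mathcal M_k|\le9^K$. Set $X_{kl}=\|P_kTP_l\|$. Moving unit vectors $x\in H_k$ and $y\in H_l$ to their nearest points in $\mathcal M_k$ and $\mathcal M_l$ changes $\langle x,Ty\rangle$ by at most $X_{kl}/2$. Hence
$$
X_{kl}\le2\max_{x\in\mathcal M_k,\,y\in\mathcal M_l}|\langle Wx,\Delta Wy\rangle| .
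$$
Bound the $K$-th power of this maximum by the sum of the at most $81^K$ individual $K$-th powers. Lemma A.1 and (A.2) then give
$$
\|X_{kl}\|_{L^K}\le162\max_{x\in\mathcal M_k,\,y\in\mathcal M_l}\|\langle Wx,\Delta Wy\rangle\|_{L^K}\lesssim(kl)^{-\alpha}\sqrt{K/N}.
$$

For all $x,y\in H$, we have $|\langle x,Ty\rangle|\le\sum_{k,l}X_{kl}\|P_kx\|\|P_ly\|$. Thus $\|T\|^2\le\sum_{k,l}X_{kl}^2$ by the Cauchy–Schwarz inequality. Minkowski's inequality in $L^{K/2}$ and $\alpha>1/2$ yield
$$
\bigl(\mathbb E\|T\|^K\bigr)^{2/K}\le\sum_{k,l}\|X_{kl}\|_{L^K}^2\lesssim\frac KN\Bigl(\sum_kk^{-2\alpha}\Bigr)^2\lesssim\frac KN .
$$
The lemma follows from (1.1). ∎

#### A.2.3. Proof of Theorem 2.5

**Step 1: deterministic sums.** Let $J=N^{1/(2\alpha+2p)}$. From (2.5),
$$
G_j\lesssim\min(j^{2\alpha},Nj^{-2p})\le(j\wedge J)^{2\alpha} \tag{A.3}
$$
and
$$
|g_j|=\frac{\mu\,|f_j^\dagger|}{\sigma_j\lambda_j+\mu}\lesssim\frac{(j\wedge J)^{2\alpha+2p}}N\,|f_j^\dagger| .
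$$
Since $j^{-2s}\le(j\wedge J)^{-2s}$, it follows for $t\in\{\alpha,\alpha'\}$ that
$$
\sum_j(j\wedge J)^{-2t}g_j^2\lesssim\frac{\|f^\dagger\|_{\mathcal H^s}^2}{N^2}\max_{1\le x\le J}x^{4(\alpha+p)-2(t+s)}
=\|f^\dagger\|_{\mathcal H^s}^2\,N^{-\min\left(2,\frac{t+s}{\alpha+p}\right)}. \tag{A.4}
$$
Next, (A.3) gives
$$
\mu\operatorname{tr}(\Sigma'G)\lesssim\frac1N\sum_{j\le J}j^{2\alpha-2\alpha'}+\sum_{j>J}j^{-2\alpha'-2p}\lesssim v_N. \tag{A.5}
$$
Indeed, the first sum is of order $J^{1+2\alpha-2\alpha'}$, $\log2J$, or $1$ in the three cases that define $v_N$. Because $2\alpha'+2p>1$, the second is at most a constant times $J^{1-2\alpha'-2p}=N^{-1}J^{1+2\alpha-2\alpha'}$.

**Step 2: the good event.** Let $K=\lceil cN^\theta\rceil$, where $c\in(0,1/4)$ is chosen below. No implied constant depends on $c$. Since $1/(2\alpha+2p)<\theta\le1$, all sufficiently large $N$ satisfy
$$
\max(2,J)\le K\le2cN^\theta\le N .
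$$
Work on the event of Lemma A.3. It has probability at least $1-\exp(-cN^\theta)$ and does not involve $f^\dagger$.

By (A.3) and $J\le K$, we have $\|G^{1/2}W^{-1}\|\lesssim1$. Hence
$$
\|G^{1/2}\Delta G^{1/2}\|\lesssim\|W\Delta W\|\lesssim\sqrt c .
$$
Fix $c$ so small that the left side is at most $1/2$. Then (A.1) holds. Using $J\le K$ again, together with (A.4) for $t=\alpha$, we also obtain
$$
\|G^{1/2}\Delta g\|^2\lesssim\|W\Delta W\|^2\,\|W^{-1}g\|^2\lesssim N^{\theta-1}N^{-\min\left(2,\frac{\alpha+s}{\alpha+p}\right)}\|f^\dagger\|_{\mathcal H^s}^2. \tag{A.6}
$$

**Step 3: conclusion.** We have $\sigma_j'\lesssim(j\wedge J)^{-2\alpha'}$ and $N^{-1}\lesssim v_N$. So (A.4) with $t=\alpha'$ bounds the first term of (A.1) by a constant times $\|f^\dagger\|_{\mathcal H^s}^2\varepsilon_N^2$.

By the definition of $\theta$, the right side of (A.6) is at most $N^{-1}\|f^\dagger\|_{\mathcal H^s}^2$. Since $\|\Sigma'G\|\le\operatorname{tr}(\Sigma'G)$, the estimate (A.5) bounds the other two terms of (A.1) by a constant times $(1+\|f^\dagger\|_{\mathcal H^s}^2)v_N$. This proves (2.3).

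For the last assertion, let $\alpha'\le\alpha$ and run Step 2 with $\theta=1$. Only the middle term of (A.1) needs a new estimate. By (A.3),
$$
\|\Sigma'G\|\lesssim J^{2\alpha-2\alpha'}=N^{\frac{\alpha-\alpha'}{\alpha+p}}\le N .
$$
With (A.6), this bounds the middle term by a constant times
$$
\max\bigl(N^{-1},N^{-\frac{\alpha'+s}{\alpha+p}}\bigr)\|f^\dagger\|_{\mathcal H^s}^2\lesssim\varepsilon_N^2\|f^\dagger\|_{\mathcal H^s}^2,
$$
as required. ∎

### A.3. Proof for full-field learning

*Proof of Theorem 2.6.* Now let $t=\alpha'+r+1/2$ and $J=N^{1/(1+2\alpha+2\beta)}\le N$. Apply Lemma A.1 with $a=b=\varphi_j$ and $K=\lceil2cN\rceil$. For small $c$ and large $N$, (1.1) gives $\mathbb P\{\widehat\sigma_j<\sigma_j/2\}\le e^{-2cN}$ for every $j$. By (2.2) and a union bound, outside an event of probability at most $Ne^{-2cN}\le e^{-cN}$,
$$
d_j\lesssim j^{2\alpha}/N\ \text{ for } j\le J\quad\text{and}\quad d_j\le\tau_j\lesssim j^{-2\beta-1}\ \text{ for } j>J .
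$$
Also by (2.2),
$$
\mathbb E\bigl[|l_j^\dagger-\bar l_j|^2\,\big|\,U\bigr]=(d_j/\tau_j)^2|l_j^\dagger|^2+d_j^2N\widehat\sigma_j\le d_j\bigl(\tau_j^{-1}|l_j^\dagger|^2+1\bigr).
$$
Since $\sigma_j'|q_j^\dagger|^2\lesssim j^{-2t}$ and $t+\beta>0$, it follows that
$$
\begin{aligned}
\mathscr R_N^{\mathrm{FF}}&\lesssim\|l^\dagger\|_{\mathcal H^\beta}^2\sup_jj^{1-2t}d_j+\sum_jj^{-2t}d_j\\
&\lesssim\|l^\dagger\|_{\mathcal H^\beta}^2\max\bigl(N^{-1},J^{-2t-2\beta}\bigr)+\frac1N\sum_{j\le J}j^{2\alpha-2t}+J^{-2t-2\beta}.
\end{aligned}
$$
Here $J^{-2t-2\beta}=N^{-1}J^{1+2\alpha-2t}$. As in (A.5), the three possible signs of $1+2\alpha-2t=2(\alpha-\alpha'-r)$ give the three cases of (2.4). ∎

### A.4. Proof of the sample complexity comparison

*Proof of Corollary 2.7.* Let $s=\beta+r+1/2>0$, so that $p=s+1/2$. Since $f_j^\dagger=q_j^\dagger l_j^\dagger$, we have $\|f^\dagger\|_{\mathcal H^s}\lesssim\|l^\dagger\|_{\mathcal H^\beta}$. Apply Theorem 2.5 with $\alpha'=\alpha$ and $\theta=1$, and intersect its event with that of Theorem 2.6. ∎

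## References

[1] E. J. Candès, J. K. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

[3] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart. Convergence rates for learning linear operators from noisy data. *SIAM/ASA J. Uncertain. Quantif.*, 11, 2023.

[4] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21, 2020.

[5] N. Gupta, S. Sivananthan, and B. K. Sriperumbudur. Optimal rates for functional linear regression with general regularization. arXiv:2406.10005, 2024.

[6] D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 14, 2014.

[7] D. Z. Huang, N. H. Nelsen, and M. Trautner. An operator learning perspective on parameter-to-observable maps. arXiv:2402.06031, 2024.

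[8] L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. *Theory Probab. Math. Statist.*, 109, 2023.

[9] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 39, 2011.

[10] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

[11] G. Lecué, Z. Li, and Z. Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473, 2025.

[12] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[13] N. H. Nelsen. *Statistical Foundations of Operator Learning*. PhD thesis, California Institute of Technology, 2024.

[14] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30, 1986.

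[15] S. Tang, J. Wu, J. Fan, and C. Jin. Benign overfitting in out-of-distribution generalization of linear models. arXiv:2412.14474, 2024.

[16] A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. *J. Mach. Learn. Res.*, 24, 2023.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

[18] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
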